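# Characterizing Transferable Features in Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features are called transferable when every near-optimal source classifier built on them is near-optimal on the target. Several sufficient conditions are known, from moment alignment to bounded density ratios. In this paper we give a necessary and sufficient condition, with the exact constant, for linear heads trained with cross entropy. Features are $(\delta,C\delta)$-transferable for all $K$-class tasks with a shared optimal head if and only if the target second-moment matrix is at most $C$ times the source one on every intersection of a slab with $K-2$ halfspaces. The condition uses no labels and does not depend on $\delta$. It shows that the number of classes decides how much invariance is required. With $d$-dimensional features and at least $d+2$ classes, transferability is exactly a bounded density ratio. With one class fewer, mutually singular domains can be almost perfectly transferable. We also give versions for bounded weights and finite samples, a certificate for the worst target risk, and a lower bound that applies to every learner.

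## 1 Introduction

A feature embedding is usually trained on a few domains and then deployed, with a linear head, on another. Source data cannot distinguish between heads of nearly equal source risk, so we would like all of them to work on the target. Zhang, Zhao, Yu and Poupart [1] made this requirement precise under the name *transferability*. They designed an attack that refutes it for many learned embeddings, and asked which kind of invariance domain generalization should pursue.

One line of work answers with distributions. A bounded density ratio implies transferability, but it is a severe demand in high dimension, and restricted hypothesis classes can transfer without it [2, 3]. Another line answers with moments, aligning covariances [4] or the Hessians at one head [5, 6]. These conditions are practical, but for cross entropy they control the risks only up to a higher-order remainder. Neither line settles the following question:

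> *Which relation between two feature distributions is both necessary and sufficient for transferability?*

We answer it for features that must transfer whatever the labeling is, provided the domains share an optimal head. Second moments must be dominated *locally*, on polyhedra whose number of facets is the number of classes (Theorem 4). The result holds for all feature distributions with finite second moments and loses no constant. It has three main consequences.

- Transferability at a single tolerance implies a linear bound at every tolerance. The worst transfer measure of [1] therefore has an exact formula.
- A $K$-class head requires density ratios of marginals of dimension between $K-2$ and $K$. The full density ratio becomes necessary at exactly $K=d+2$.
- The constant limits all learners, including those that know both feature distributions.

All proofs are in Appendix A.

## 2 When are Features Transferable?

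**Settings and Notation** Fix a feature embedding. Let $\mu$ and $\nu$ be the source and target distributions of the feature $z\in\mathbb R^d$, both with finite second moments. Several sources can be pooled into $\mu$. Write $\tilde z=(z,1)$.

A head with $K\ge2$ classes is $\theta=(\theta_1,\dots,\theta_K)$ with $\theta_a\in\mathbb R^{d+1}$. Its logits are $u_a=\langle\theta_a,\tilde z\rangle$ and its prediction is $p_\theta(z)=\mathrm{softmax}(u)$. On a labeled domain $\mathcal D$, its cross-entropy risk is $\epsilon_{\mathcal D}(\theta)$ and its excess risk is $\mathrm{exc}_{\mathcal D}(\theta)=\epsilon_{\mathcal D}(\theta)-\inf\epsilon_{\mathcal D}$. We also write

$$\Phi_\mu(\theta)=\mathbb E_{z\sim\mu}\log\sum_{a}e^{\langle\theta_a,\tilde z\rangle}.$$

**Definition 1 (transferability [1]).** $\mathcal S$ is $(\delta,\delta')$-transferable to $\mathcal T$ if $\mathrm{exc}_{\mathcal T}\le\delta'$ on the $\delta$-minimal set $\Gamma=\{\theta:\mathrm{exc}_{\mathcal S}(\theta)\le\delta\}$.

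No condition on features can help if the labels of the two domains are unrelated. We assume only the invariance sought by invariant risk minimization [7].

**Definition 2 (task).** A $K$-class task is a pair of domains $\mathcal S,\mathcal T$ on $\mathbb R^d\times[K]$, with feature marginals $\mu,\nu$, whose risks have a common minimizer $\theta^*$.

The model may be misspecified, and the conditional label distributions may differ. For a task, the one-sided transfer measure of [1] is

$$\mathtt T_\Gamma(\mathcal S\|\mathcal T)=\sup_{\theta\in\Gamma}\big(\mathrm{exc}_{\mathcal T}(\theta)-\mathrm{exc}_{\mathcal S}(\theta)\big).$$

Next we define a quantity that involves neither labels nor a loss.

**Definition 3 (cells and the transfer constant).** A $K$-cell is a set

$$P=\{z:\ \alpha\le\langle w_0,z\rangle\le\beta,\quad \langle w_j,z\rangle\le t_j\ \text{ for } j=1,\dots,K-2\},$$

where $\alpha\le\beta$ and the vectors $w_j$ may be zero. Its moment matrix is $M_\mu(P)=\mathbb E_\mu[\tilde z\tilde z^\top\mathbf 1_P(z)]$. The transfer constant is

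$$C_K=C_K(\mu\|\nu)=\inf\{C:\ M_\nu(P)\preceq C\,M_\mu(P)\text{ for every $K$-cell }P\}\in[1,\infty].$$

**Theorem 4 (characterization of transferability).** *Let $K\ge2$, $C>0$ and $\delta>0$. The following are equivalent.*

- *(a) For every $K$-class task, $\mathcal S$ is $(\delta,C\delta)$-transferable to $\mathcal T$.*
- *(b) For every $K$-class task and every head, $\mathrm{exc}_{\mathcal T}\le C\,\mathrm{exc}_{\mathcal S}$.*
- *(c) The function $C\Phi_\mu-\Phi_\nu$ is convex.*
- *(d) $M_\nu(P)\preceq C\,M_\mu(P)$ for every $K$-cell $P$.*

*The equivalence also holds if (a) is restricted to tasks whose labels are drawn from the same model $p_{\theta^*}$ in both domains.*

The single cell $P=\mathbb R^d$ gives a one-sided form of covariance alignment. Theorem 4 says exactly which further cells are needed. Since (d) does not mention $\delta$, we obtain:

**Corollary 5 (exact transfer measure).** *For every $\delta>0$,*

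$$\sup_{\rm tasks}\ \sup_{\theta\in\Gamma}\mathrm{exc}_{\mathcal T}(\theta)=C_K\,\delta,\qquad \sup_{\rm tasks}\ \mathtt T_\Gamma(\mathcal S\|\mathcal T)=(C_K-1)\,\delta.$$

Thus the best bound valid for all tasks is never of the form $\delta^{1/\rho}$ with a transfer exponent $\rho>1$ [2]. It is either linear or infinite. Nor is the constant particular to cross entropy.

**Proposition 6 (other surrogate losses).** *Let $\xi\in\mathbb R^K$ have a density and a finite mean. Then (a), (b) and (d) remain equivalent for the loss $\ell(u,y)=\mathbb E\max_a(u_a+\xi_a)-u_y$.*

### 2.1 Comparison with other measures of shift between domains

Let $D_k$ be the least $C$ such that $\nu(P)\le C\mu(P)$ for every intersection $P$ of $k$ closed halfspaces. Let $\rho_k$ be the least $C$ such that $A\#\nu\le C\,A\#\mu$ for every linear map $A:\mathbb R^d\to\mathbb R^k$. For $k\ge d$ we have $\rho_k=\|d\nu/d\mu\|_\infty$, read as infinite if $\nu\not\ll\mu$.

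**Theorem 7 (relation to density ratios).** *For every $K\ge2$,*

$$\rho_{K-2}\le D_{K-1}\le C_K\le\min\{D_{K+1},\rho_K\}.$$

*In particular, $C_K=\|d\nu/d\mu\|_\infty$ whenever $K\ge d+2$.*

**Example 8 (dimension-free transfer).** Let $\mu=\mathcal N(0,I)$ and $\nu=\mathcal N(0,I/4)$. Then $\rho_k=2^k$ for $k\le d$, so $2^{K-2}\le C_K\le2^K$ for $K\le d$. The density ratio suggests the constant $2^d$. Global second moments suggest the constant $1$.

The threshold $d+2$ cannot be lowered. In fact, one additional class can destroy transferability at every level.

**Theorem 9 (sharp threshold in the number of classes).** *Let $3\le K\le d+1$ and $\eta>0$. There are mutually singular $\mu,\nu$ on $\mathbb R^d$, both with densities, such that*

$$C_K(\mu\|\nu),\ C_K(\nu\|\mu)\le1+\eta,\qquad C_{K+1}(\mu\|\nu)=C_{K+1}(\nu\|\mu)=\infty.$$

So near-perfect transferability is compatible with maximal total variation. Perfect transferability is not, even for a single labeling.

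**Corollary 10 (rigidity).** *We have $C_K=1$ if and only if $\mu=\nu$. Moreover, suppose the features are bounded and, for some labeled domains with marginals $\mu,\nu$, the difference $\epsilon_{\mathcal T}-\epsilon_{\mathcal S}$ is constant on a nonempty open set of heads. Then $\mu=\nu$.*

The same hierarchy governs the 0-1 loss and nonlinear heads. Let $Z_K$ be the least $C$ such that $\nu(h\ne h^*)\le C\mu(h\ne h^*)$ for all linear $K$-class argmax classifiers $h,h^*$, with ties going to the smallest index. Let $N_k$ be the least constant in (b) for well-specified binary tasks, when the logit ranges over ReLU networks of all depths with $k$ units in the first hidden layer.

**Proposition 11 (0-1 loss and ReLU heads).** *We have $D_{K-1}\le Z_K\le D_{2K-2}$ and $D_k\le N_k\le\rho_{2k}$. Hence $C_{K-2}\le Z_K\le C_{2K-1}$ for $K\ge4$, and $N_k=\|d\nu/d\mu\|_\infty$ for $k\ge d+1$.*

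## 3 Transferability with Finite Weights and Samples

There are two obstacles to using Theorem 4: **(1)** it allows arbitrarily steep heads; **(2)** on a finite sample, a thin cell can isolate one point. We address them with a margin and an additive slack.

### 3.1 Heads of bounded slope

The *slope* of a head is the largest Lipschitz constant of a logit difference $u_a-u_b$. For $\gamma\ge0$, let $P^\gamma$ be the cell obtained by relaxing each inequality $\langle w,z\rangle\le t$ of $P$, including both sides of the slab, to $\langle w,z\rangle\le t+\gamma\|w\|$.

**Theorem 12 (characterization at finite resolution).**

*(i) Suppose $R\gamma\le1$, $\eta\ge0$, and*

$$M_\nu(P)\preceq C\,M_\mu(P^\gamma)+\eta I\quad\text{for every $K$-cell }P.\tag{1}$$

*For every $K$-class task and head such that $\theta^*$ and $\theta$ have slope at most $R$,*

$$\mathrm{exc}_{\mathcal T}(\theta)\le4e^5C\,\mathrm{exc}_{\mathcal S}(\theta)+2K\eta\|\theta-\theta^*\|_F^2.$$

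*(ii) Suppose $\mathrm{exc}_{\mathcal T}(\theta)\le C\,\mathrm{exc}_{\mathcal S}(\theta)$ for all $(K+1)$-class tasks and heads such that $\theta^*$ and $\theta$ have slope at most $R>0$. Then for every $K$-cell $P$ and $\gamma>0$, with $\tau=e^{-R\gamma/4}$,*

$$M_\nu(P)\preceq C(1+K\tau)\big(M_\mu(P^\gamma)+\tau M_\mu(\mathbb R^d)\big).$$

In other words, heads of slope $R$ test the cell condition at resolution about $1/R$.

### 3.2 Estimation from unlabeled samples

**Proposition 13 (estimation error).** *Suppose $\|z\|\le1$, and let $\hat\mu,\hat\nu$ be empirical distributions of $m$ i.i.d. points each. There is an absolute constant $c$ such that, with probability at least $1-\beta$, condition (1) for $\hat\mu,\hat\nu$ implies condition (1) for $\mu,\nu$ with $\eta$ replaced by*

$$\eta+c(1+C)\sqrt{\frac{Kd\log K+\log(2/\beta)}{m}}.$$

## 4 Consequences for Evaluation and Learning

### 4.1 Evaluating transferability

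The attack of [1] is a nonconvex search, so its failure proves nothing. Given an upper bound on $C_K$, a single convex program bounds the worst target risk from both sides. Here we do not need a common minimizer.

**Proposition 14 (certificate).** *Let $\mathcal S,\mathcal T$ be any labeled domains with marginals $\mu,\nu$, and let $\theta_{\mathcal S}$ minimize $\epsilon_{\mathcal S}$. Put*

$$L=\epsilon_{\mathcal T}(\theta_{\mathcal S})+\sup_{\theta\in\Gamma}\langle\nabla\epsilon_{\mathcal T}(\theta_{\mathcal S}),\theta-\theta_{\mathcal S}\rangle.$$

*Then $L\le\sup_{\theta\in\Gamma}\epsilon_{\mathcal T}(\theta)\le L+C_K\delta$.*

By Corollary 5, the term $C_K\delta$ cannot be reduced.

### 4.2 Learning for the target

One might hope that a learner could avoid the bad near-optimal heads. The next result shows that no learner avoids the constant.

**Proposition 15 (lower bound for all learners).** *Let $\mathcal R_n$ be the minimax expected target excess risk over well-specified $K$-class tasks, given $n$ labeled source examples. The learner may know $\mu,\nu$ and may output any conditional distribution. Then $\liminf_{n\to\infty}n\mathcal R_n\ge C_K/16$.*

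## 5 Related Work

**Transfer measures** Zhang et al. [1] compare their measures with total variation and give a guarantee for mixtures of the sources. Hemati et al. [5] and Chen et al. [6] bound these measures through gradients and Hessians at an optimal head. Hanneke and Kpotufe [2, 8] derive learning rates from transfer exponents and moduli. Their weak modulus is the inner supremum in Corollary 5, whose worst case we compute from the feature distributions. Chen and Feng [9] obtain exact risk conversions for a fixed pair of laws over all clipped scores, whereas we study linear heads.

**Covariate shift** Kalavasis et al. [3] prove transfer inequalities for low-degree polynomials without a bounded target-to-source density ratio. Ge et al. [10] show that source and target Fisher matrices govern well-specified parametric rates. Proposition 15 is a two-point argument in the same spirit, combined with Theorem 4.

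**Tools** Condition (c) is known in optimization as relative smoothness [11, 12], and its equivalence with (b) is standard. The Gumbel representation of softmax is classical [13], and the losses in Proposition 6 are those of Berthet et al. [14]. Moments inside slabs appear as sufficient tests in testable learning of halfspaces [15]. To our knowledge, the equivalence of (c) with (a) and with (d), and the threshold in Theorem 9, are new.

## 6 Conclusions

We have identified the invariance behind transferable features for linear heads: domination of second moments on cells. It lies between covariance domination and a bounded density ratio, and the number of classes determines where. For one particular labeling the condition is sufficient but may be conservative. We also do not give an efficient algorithm for finding the worst cell.

**Broader Impact** A certificate based on these results requires an upper bound over all cells. Checking only a few of them gives a lower bound on $C_K$ and no guarantee.

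## Appendix A Proofs

The risk $\epsilon_{\mathcal S}$ is $\Phi_\mu$ minus a linear function. Hence for every task,

$$\mathrm{exc}_{\mathcal S}(\theta)=B_\mu(\theta,\theta^*):=\Phi_\mu(\theta)-\Phi_\mu(\theta^*)-\langle\nabla\Phi_\mu(\theta^*),\theta-\theta^*\rangle=\mathbb E_\mu\,\mathrm{KL}(p_{\theta^*}\|p_\theta),\tag{A.1}$$

and likewise for $\mathcal T$. Every head $\theta^*$ is the common minimizer of a task, obtained by drawing labels from $p_{\theta^*}$.

By dominated convergence $\Phi_\mu$ is twice continuously differentiable. Its second derivative in direction $\Delta$ is

$$H_\mu(\theta)[\Delta]=\mathbb E_\mu\sum_{a<b}p_ap_b\,\langle\Delta_a-\Delta_b,\tilde z\rangle^2,\qquad p=p_\theta(z).\tag{A.2}$$

If $\Delta_a=v$ and all other blocks vanish, this equals $\mathbb E_\mu[p_a(1-p_a)\langle v,\tilde z\rangle^2]$. Condition (c) says that $H_\nu\le CH_\mu$ everywhere. We write $\sigma(x)=1/(1+e^{-x})$.

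### A.1 The characterization

Let $\Psi_\mu(\theta)=\mathbb E_\mu\max_a\langle\theta_a,\tilde z\rangle$. For a function $F$, define

$$J_F(\theta^0,\theta^1)=\tfrac12F(\theta^0)+\tfrac12F(\theta^1)-F\big(\tfrac12\theta^0+\tfrac12\theta^1\big).$$

**Lemma 16 (amplification).** *Let $F=\Phi_\nu-C\Phi_\mu$ and $F_\infty=\Psi_\nu-C\Psi_\mu$. Then $F$ is concave if and only if $F_\infty$ is. If they are not concave, then $\sup J_F=\infty$.*

*Proof.* For independent centered Gumbel variables $\xi_a$, we have $\log\sum_ae^{u_a}=\mathbb E\max_a(u_a+\xi_a)$. Adding $\xi$ to the logits translates the biases of the head. So $F$ is an average of translates of $F_\infty$, and it is concave if $F_\infty$ is.

Suppose $F_\infty$ is not concave. It is continuous, so $J_{F_\infty}(\theta^0,\theta^1)>0$ for some pair. Also, $F_\infty$ is positively homogeneous and $|F-F_\infty|\le(1+C)\log K$. Therefore, as $\Lambda\to\infty$,

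$$J_F(\Lambda\theta^0,\Lambda\theta^1)\ge\Lambda J_{F_\infty}(\theta^0,\theta^1)-2(1+C)\log K\to\infty.\qquad\square$$

**Lemma 17 (softmax weights as mixtures).** *For $x\in\mathbb R$ and $m\in\mathbb R^{K-2}$, let*

$$f(x,m)=\frac{e^x}{(1+e^x+\sum_ce^{m_c})^2}.$$

*Then $|\partial_x\log f|\le1$. For each $x$ there is a positive measure $\pi_x$ of total mass $\sigma'(x)$ such that*

$$f(x,m)=\int\mathbf 1(m_c\le t_c\text{ for all }c)\,d\pi_x(t).$$

*Proof.* We have $\partial_x\log f=1-2e^x/(1+e^x+\sum_ce^{m_c})\in[-1,1]$. From $A^{-2}=\int_0^\infty re^{-rA}dr$ we get

$$f(x,m)=\int_0^\infty re^xe^{-r(1+e^x)}\prod_c\exp(-re^{m_c})\,dr.$$

For independent standard exponential variables $E_c$, the product equals $\Pr(m_c\le\log(E_c/r)\text{ for all }c)$. This defines $\pi_x$, and its mass is $e^x/(1+e^x)^2$. $\square$

*Proof of Theorem 4.* **(c) ⇒ (b) ⇒ (a).** A convex function lies above its tangents, so $CB_\mu-B_\nu\ge0$. By (A.1) this is (b), which implies (a).

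**(a) ⇒ (c).** Suppose (c) fails. A strict violation of midpoint convexity persists when $C$ increases slightly. So for some $C'>C$, the function $F=\Phi_\nu-C'\Phi_\mu$ is not concave. By Lemma 16, choose $\theta^0,\theta^1$ with $J:=J_F(\theta^0,\theta^1)>C'\delta$. Put

$$\theta^s=(1-s)\theta^0+s\theta^1,\qquad \varphi(s)=F(\theta^s)-(1-s)F(\theta^0)-sF(\theta^1).$$

Then $\varphi(0)=\varphi(1)=0$ and $\varphi(1/2)=-J$. Thus $\varphi$ attains its minimum over $[0,1]$ at an interior point $s^*$, where $\varphi'(s^*)=0$.

Draw the labels of both domains from the head $\theta^{s^*}$. By (A.1), for all $s\in[0,1]$,

$$\mathrm{exc}_{\mathcal T}(\theta^s)-C'\mathrm{exc}_{\mathcal S}(\theta^s)=\varphi(s)-\varphi(s^*)\ge0.\tag{A.3}$$

At $s=1$ this gives $\mathrm{exc}_{\mathcal T}(\theta^1)\ge J>C'\delta$, whereas the excess risk vanishes at $s^*$. By continuity, some $s$ has $\mathrm{exc}_{\mathcal T}(\theta^s)=C'\delta>C\delta$. By (A.3), the same head has $\mathrm{exc}_{\mathcal S}(\theta^s)\le\delta$. So (a) fails, and it fails on a well-specified task.

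**(d) ⇒ (c).** Fix a head, two classes $a\ne b$, and a vector $v$. Let $x=u_a-u_b$ and $m_c=u_c-u_b$ for $c\notin\{a,b\}$. These are affine functions of $z$, and $p_ap_b=f(x,m)$.

For $h>0$, put $f_h=f(h\lfloor x/h\rfloor,m)$. By Lemma 17, $e^{-h}f\le f_h\le e^hf$ and

$$f_h=\sum_{j\in\mathbb Z}\int\mathbf 1\big(jh\le x<(j+1)h,\ m\le t\big)\,d\pi_{jh}(t).$$

Each set in this mixture is an increasing union of $K$-cells, so (d) applies to it. Integrating,

$$\mathbb E_\nu[f\langle v,\tilde z\rangle^2]\le e^h\,\mathbb E_\nu[f_h\langle v,\tilde z\rangle^2]\le e^hC\,\mathbb E_\mu[f_h\langle v,\tilde z\rangle^2]\le e^{2h}C\,\mathbb E_\mu[f\langle v,\tilde z\rangle^2].$$

Let $h\to0$, take $v=\Delta_a-\Delta_b$, and sum over pairs. By (A.2), $H_\nu\le CH_\mu$.

**(c) ⇒ (d).** Fix $v$ and a cell $P$ as in Definition 3. Let $Q$ be the intersection of its $K-2$ halfspaces. Consider the head with logits

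$$u_1=\Lambda(\langle w_0,z\rangle-y),\qquad u_2=0,\qquad u_{j+2}=L^2(\langle w_j,z\rangle-t_j)-L.$$

As $L\to\infty$, the last $K-2$ logits all tend to $-\infty$ on $Q$. Outside $Q$, at least one tends to $+\infty$. Hence $p_1(1-p_1)\to\sigma'(u_1)\mathbf 1_Q$ pointwise. Apply $H_\nu\le CH_\mu$ with only $\Delta_1=v$ nonzero. Dominated convergence gives

$$\mathbb E_\nu[\sigma'(u_1)\mathbf 1_Q\langle v,\tilde z\rangle^2]\le C\,\mathbb E_\mu[\sigma'(u_1)\mathbf 1_Q\langle v,\tilde z\rangle^2].$$

Multiply by $\Lambda$ and integrate over $y\in[\alpha-\Lambda^{-1/2},\beta+\Lambda^{-1/2}]$. With $s=\langle w_0,z\rangle$, the factor $\sigma'(u_1)$ becomes

$$\sigma\big(\Lambda(s-\alpha)+\sqrt\Lambda\big)-\sigma\big(\Lambda(s-\beta)-\sqrt\Lambda\big).$$

This lies in $[0,1]$ and tends to $\mathbf 1(\alpha\le s\le\beta)$ as $\Lambda\to\infty$. Therefore $v^\top M_\nu(P)v\le C\,v^\top M_\mu(P)v$. $\square$

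*Proof of Corollary 5.* The first identity is the equivalence of (a) and (d). On $\Gamma$ we have $\mathrm{exc}_{\mathcal T}-\mathrm{exc}_{\mathcal S}\ge\mathrm{exc}_{\mathcal T}-\delta$, which gives the lower bound in the second identity. The upper bound follows from (b) and $C_K\ge1$. $\square$

*Proof of Proposition 6.* The function $\Omega(u)=\mathbb E\max_a(u_a+\xi_a)$ is convex and continuously differentiable, and $\nabla\Omega(u)$ is a probability vector. Drawing labels from this vector makes any given head a common minimizer. Define $\Phi_\mu$ using $\Omega$. Excess risks are then again the differences $B_\mu$ and $B_\nu$.

Lemma 16 holds with $\log K$ replaced by $\mathbb E\max_a|\xi_a|$. So the proof that (a), (b) and (c) are equivalent is unchanged. By the same lemma, (c) is equivalent to concavity of $\Psi_\nu-C\Psi_\mu$, which does not depend on $\xi$. The cross-entropy case identifies this with (d). $\square$

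### A.2 Comparison with other measures

*Proof of Theorem 7.* An intersection of $K-1$ halfspaces is an increasing union of $K$-cells, by letting $\alpha\to-\infty$. The last diagonal entry of $M_\mu(P)$ is $\mu(P)$. Hence $D_{K-1}\le C_K$.

For a $K$-cell $P$, the function $\mathbf 1_P\langle v,\tilde z\rangle^2$ is nonnegative and depends on $K$ linear forms of $z$. Hence $C_K\le\rho_K$. Moreover,

$$v^\top M_\mu(P)v=\int_0^\infty\Big[\mu\big(P\cap\{\langle v,\tilde z\rangle\ge\sqrt r\}\big)+\mu\big(P\cap\{\langle v,\tilde z\rangle\le-\sqrt r\}\big)\Big]dr.\tag{A.4}$$

Both sets are intersections of $K+1$ halfspaces, so $C_K\le D_{K+1}$.

The inequality $\rho_{K-2}\le D_{K-1}$ is trivial for $K=2$. Otherwise, assume $D_{K-1}<\infty$ and let $A:\mathbb R^d\to\mathbb R^{K-2}$ be linear. A simplex in $\mathbb R^{K-2}$ has $K-1$ facets, so $A\#\nu\le D_{K-1}A\#\mu$ on simplices. Triangulate every dyadic cube, and translate the grid so that the countably many boundary hyperplanes are null for both measures. Almost every translation has this property. The inequality now extends to the cubes of the grid, then to open sets, and by outer regularity to all Borel sets. $\square$

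For Theorem 9, let $\chi(r)=(-1)^{\lfloor r\rfloor}$.

**Lemma 18 (oscillation along rays).** *There are numbers $\eta_N\to0$ such that, for every affine function $q$, every $t_0\in[-\infty,\infty)$ and every $c\in\mathbb R$,*

$$\Big|\int_{t_0}^\infty q(t)^2e^{-t^2/2}\chi(Nt^2+c)\,dt\Big|\le\eta_N\int_{t_0}^\infty q(t)^2e^{-t^2/2}\,dt.$$

*Proof.* For $g\in L^1(\mathbb R)$, we have $\sup_c|\int g(r)\chi(Nr+c)dr|\to0$. This is clear for indicators of intervals and follows in general by density. Substituting $r=t^2$ on each half-line gives the same statement for $\chi(Nt^2+c)$. All these functionals have norm at most one, so both limits are uniform on compact subsets of $L^1$.

For $t_0\le1$, it suffices to consider

$$(\alpha+\beta t)^2e^{-t^2/2}\mathbf 1(t\ge t_0),\qquad\alpha^2+\beta^2=1,\quad t_0\in[-\infty,1].$$

For $t_0\ge1$, substitute $r=t^2-t_0^2$ and put $\kappa=t_0^{-2}$. Then $t_0(t-t_0)=r/(1+\sqrt{1+\kappa r})$. Up to a positive factor, the weight on $r\ge0$ becomes

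$$\Big(\alpha+\frac{\beta r}{1+\sqrt{1+\kappa r}}\Big)^2\frac{e^{-r/2}}{\sqrt{1+\kappa r}},\qquad\alpha^2+\beta^2=1,\quad\kappa\in[0,1].$$

Each family is the continuous image in $L^1$ of a compact parameter set, and each member has positive integral. The families are therefore compact, with integrals bounded away from zero. The claim follows. $\square$

*Proof of Theorem 9.* Let $z'$ denote the first $K-1$ coordinates of $z$, and let $\phi$ be the standard Gaussian density on $\mathbb R^d$. Give $\mu$ and $\nu$ densities proportional to $(1\pm\chi(N\|z'\|^2))\phi(z)$. Their marginals on $z'$ are mutually singular. By Theorem 7, $C_{K+1}=\infty$ in both directions.

Fix a $K$-cell $P$. There is a unit vector $e$, supported on the first $K-1$ coordinates, orthogonal to the $K-2$ vectors $w_0,\dots,w_{K-3}$. Choose its sign so that $\langle w_{K-2},e\rangle\le0$. For $y\perp e$, the set $\{t:y+te\in P\}$ is empty, the whole line, or a ray $[t_0,\infty)$.

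Along this line, $\|z'\|^2=\|y'\|^2+t^2$ and $\phi$ is proportional to $e^{-t^2/2}$. Lemma 18 and Fubini's theorem give, for every $v$,

$$\Big|\int_P\langle v,\tilde z\rangle^2\chi(N\|z'\|^2)\phi\,dz\Big|\le\eta_N\int_P\langle v,\tilde z\rangle^2\phi\,dz.$$

Taking $P=\mathbb R^d$ and $\langle v,\tilde z\rangle=1$ shows that both normalizing constants lie in $[1-\eta_N,1+\eta_N]$. Thus, for large $N$, both transfer constants are at most $(1+\eta_N)^2/(1-\eta_N)^2\le1+\eta$. $\square$

*Proof of Corollary 10.* If $C_K=1$, then $\nu\le\mu$ on all closed halfspaces, and by increasing unions on all open ones. Taking complements gives equality, and the Cramér–Wold theorem gives $\mu=\nu$. The converse is immediate.

The function $\log\sum_ae^{u_a}$ is holomorphic where $\max_a|\operatorname{Im}u_a|<\pi/2$. For bounded features, $\Phi_\mu-\Phi_\nu$ is therefore real analytic. Under the second hypothesis it is affine on an open set, hence everywhere. So (c) holds with $C=1$. $\square$

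*Proof of Proposition 11.* Let $P=\bigcap_{j=1}^{K-1}\{\langle w_j,z\rangle\le t_j\}$. Give $h^*$ the logits $u_1=0$ and $u_{j+1}=\langle w_j,z\rangle-t_j$. Obtain $h$ by lowering $u_1$ to $-L$. Their disagreement set increases to $P$ as $L\to\infty$, so $D_{K-1}\le Z_K$.

Conversely, a disagreement set is a disjoint union of sets $\{h^*=a,\ h=b\}$. Each is an intersection of $2K-2$ open or closed halfspaces. So $Z_K\le D_{2K-2}$.

Two ReLU heads together depend on at most $2k$ linear forms of $z$, so $N_k\le\rho_{2k}$. For an intersection $P$ of $k$ halfspaces, take the optimal logit $u=-L\sum_j(\langle w_j,z\rangle-t_j)_+$ and the competing logit $u+1$. Their pointwise KL divergence is bounded, equals a positive constant on $P$, and tends to zero outside $P$ as $L\to\infty$. Hence $D_k\le N_k$. The remaining claims follow from Theorem 7. $\square$

### A.3 Finite weights and samples

*Proof of Theorem 12.* (i) Fix a head of slope at most $R$, and define $x,m$ as in the proof of (d) ⇒ (c). By Lemma 17,

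$$f(x,m)\le e\sum_{j\in\mathbb Z}\int\mathbf 1(j\le x\le j+1,\ m\le t)\,d\pi_j(t),$$

and the measures $\pi_j$ have total mass $\sum_j\sigma'(j)\le5/4$. Since $R\gamma\le1$, the enlargement of each cell is contained in $\{j-1\le x\le j+2,\ m\le t+\mathbf 1\}$. The mixture of these larger sets is

$$\sum_j\mathbf 1(j-1\le x\le j+2)\,f(j,m-\mathbf 1)\le4e^4f(x,m).$$

Indeed, there are at most four terms, and the changes in $x$ and in $m$ each cost a factor at most $e^2$. So (1) gives

$$\mathbb E_\nu[f\langle v,\tilde z\rangle^2]\le4e^5C\,\mathbb E_\mu[f\langle v,\tilde z\rangle^2]+4\eta\|v\|^2.$$

Sum over pairs and use $\sum_{a<b}\|\Delta_a-\Delta_b\|^2\le K\|\Delta\|_F^2$. This yields $H_\nu[\Delta]\le4e^5CH_\mu[\Delta]+4K\eta\|\Delta\|_F^2$. Heads of slope at most $R$ form a convex set. With $\Delta=\theta-\theta^*$, the claim follows from

$$B_\nu(\theta,\theta^*)=\int_0^1(1-s)\,H_\nu(\theta^*+s\Delta)[\Delta]\,ds.$$

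(ii) A second-order expansion gives $H_\nu\le CH_\mu$ at heads of slope less than $R$, and by continuity at slope $R$. Assume $P$ is nonempty, and write its $K$ inequalities as $\langle w_j,z\rangle\le t_j$ with $\|w_j\|\in\{0,1\}$. Take $t_j=0$ when $w_j=0$. Use the logits

$$u_0=y,\qquad u_j=\tfrac R2\big(\langle w_j,z\rangle-t_j-\tfrac\gamma2\big)\quad(j=1,\dots,K),$$

and perturb only class $0$, in direction $v$. Since $\partial_yp_0=p_0(1-p_0)$, integration over $y\le0$ gives

$$\mathbb E_\nu[W\langle v,\tilde z\rangle^2]\le C\,\mathbb E_\mu[W\langle v,\tilde z\rangle^2],\qquad W=\Big(1+\sum_{j=1}^Ke^{u_j}\Big)^{-1}.$$

We have $W\ge1/(1+K\tau)$ on $P$, $W\le\tau$ outside $P^\gamma$, and $W\le1$ everywhere. $\square$

*Proof of Proposition 13.* Intersections of $K+1$ halfspaces in $\mathbb R^d$ have VC dimension $V=O(Kd\log K)$ [16]. On a class of VC dimension $V$, empirical probabilities have uniform error $O(\sqrt{(V+\log(2/\beta))/m})$ with probability at least $1-\beta/2$ [17, Theorem 6.8].

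For a unit vector $v$, the integrand of (A.4) vanishes for $r>2$. Hence $\sup_P\|M_{\hat\mu}(P)-M_\mu(P)\|_{\rm op}$ is at most four times this error. The same holds for $\nu$. Since $P^\gamma$ is also a $K$-cell, a union bound finishes the proof. $\square$

### A.4 Evaluation and learning

*Proof of Proposition 14.* We have

$$\epsilon_{\mathcal T}(\theta)=\epsilon_{\mathcal T}(\theta_{\mathcal S})+\langle\nabla\epsilon_{\mathcal T}(\theta_{\mathcal S}),\theta-\theta_{\mathcal S}\rangle+B_\nu(\theta,\theta_{\mathcal S}).$$

The last term is nonnegative. If $C_K<\infty$, then by (c) it is at most $C_KB_\mu(\theta,\theta_{\mathcal S})=C_K\,\mathrm{exc}_{\mathcal S}(\theta)$. Take the supremum over $\Gamma$. $\square$

*Proof of Proposition 15.* Fix $0<C<C_K$. By Theorem 4, there are $\theta,\Delta$ for which $h_\nu=H_\nu(\theta)[\Delta]$ and $h_\mu=H_\mu(\theta)[\Delta]$ satisfy $h_\nu>Ch_\mu$. Consider the two tasks $p_\pm=p_{\theta\pm t\Delta}$, with $t^2=C/(4nh_\nu)$.

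The KL divergence between their source samples is $n(2t^2h_\mu+o(t^2))$, which is below $1/2$ for large $n$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\bar p=(p_++p_-)/2$. For every $z$ and every prediction $q$,

$$\sum_\pm\mathrm{KL}(p_\pm\|q)\ge\sum_\pm\mathrm{KL}(p_\pm\|\bar p)=t^2\operatorname{Var}_{a\sim p_\theta(z)}\langle\Delta_a,\tilde z\rangle+o(t^2).$$

The middle expression does not depend on $q$. By Fatou's lemma, the two target excess risks of any predictor sum to at least $(1-o(1))t^2h_\nu$. Integrate this against the minimum of the two sample laws, which has mass at least $1/2$. One of the two tasks then has expected excess risk at least

$$(1-o(1))\frac{t^2h_\nu}{4}=(1-o(1))\frac{C}{16n}.$$

Let $C\uparrow C_K$. $\square$
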